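# FedOLA: Client-Specific Adaptive Learning Rates Attain the Block-Wise Minimax Rate of Intermittent Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth convex objectives, the optimal algorithm with intermittent communication is the better of two baselines. One uses local steps and ignores parallelism, the other does the reverse, and the known optimal rule needs the smoothness and the noise level. We show that this dichotomy disappears when curvature and noise differ between blocks of variables, such as layers. Up to logarithms in the number of clients, the minimax error is the sum over blocks of the better baseline's rate for each block, even though the objective is not separable. We propose FedOLA, which attains this rate for any number of clients, local steps, rounds and blocks. It is given only a radius for each block, and no smoothness or noise constant. Each client adapts its own learning rates between communications. Following an idea of FedLALR, we charge the resulting disagreement to the growth of an averaged monotone accumulator. A lower bound for all randomized algorithms matches the rate for high-dimensional blocks. Already with two blocks, FedOLA is polynomially better than every minibatch method and every single-machine method.

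## I. Introduction

In the intermittent communication model, $N$ clients minimize a common objective in $T$ rounds, and each client computes $K$ stochastic gradients per round. This is the basic model behind FedAvg and Local SGD [1], [2]. Suppose the objective is convex and $L$-smooth, the gradient variance is at most $\sigma^2$, and a minimizer has norm at most $D$. Woodworth et al. [3] proved that, up to a factor $\log^2N$, the best worst-case error is

$$
\min\Big\{LD^2,\ \ \frac{LD^2}{K^2T^2}+\frac{\sigma D}{\sqrt{KT}},\ \ \frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt{NKT}}\Big\}.\tag{1}
$$

The second entry is the rate of accelerated SGD on a single machine, and the third is that of accelerated minibatch SGD. An optimal method therefore exploits either local computation or parallelism, but not both. Two matters are left open in [3]. Its Section 5 asks which additional structure allows a method to beat both baselines. Its Section 4 names the need to know the problem parameters as the main shortcoming of the optimal algorithm.

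Adaptive gradient methods suggest a structure to examine. Their sequential theory assumes that curvature and noise vary across coordinates or blocks [4], [5]. One would like to use local steps on the blocks with high curvature and little noise, and parallel averaging on the flat, noisy blocks. This leads to our question: *can one method attain (1) in every block at once, without knowing which block is of which kind?*

There are three obstacles. The blocks are coupled, so the outputs of separate runs cannot be spliced together. With $J$ blocks there are $2^J$ ways to assign the baselines, so trying them all is too costly. Finally, when $J\gg T$, every round may contain a block whose learning rate is far too large. The natural remedy is to let each client correct its rates during the round, but then the clients' rates disagree.

Our starting point is the treatment of this disagreement in FedLALR, by Sun et al. [6]. There, each client's second-moment accumulator only increases, and the server averages the accumulators. The total disagreement is then bounded by the total growth of the average. Sun et al. use this under bounded gradients to show that client-specific rates preserve linear speedup.

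We develop a scale-free form of their argument. The drift that noise causes in a round is charged to the *relative* growth of the averaged accumulator. These charges telescope to a logarithm, and the accumulator grows by a factor of at most $\sqrt N$ over the rounds that matter. As a result, every block can take aggressive local steps, and the blocks that do not need them lose only a logarithmic factor.

Our contributions are the following.

- We propose the **Fed**erated **O**ptimistic **L**ocally **A**daptive method, FedOLA. Its error is at most the sum of (1) over the blocks, up to logarithms in $N$ alone (Theorem 1). It needs no smoothness constant, noise level or horizon. If the noise levels and the horizon are supplied, the logarithms disappear.
- We prove a lower bound that matches this sum up to the factor $\log^2N$ already present in [3] (Theorem 2).
- We give a two-block class on which FedOLA has error $\tilde O(n^{-4})$, while all minibatch methods and all single-machine methods have worst-case error $\Omega(n^{-2})$ (Corollary 2).

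To our knowledge, the block-wise rate was not known even for methods that are given every parameter.

## II. Related Work

**Adaptive SGD methods.** AdaGrad [7] sets learning rates from accumulated squared gradients. Optimistic mirror descent [8] can accumulate squared prediction errors instead. Combining it with weighted online-to-batch averaging gives acceleration without knowledge of $L$ or $\sigma$ [9]–[11]. Coordinate-wise guarantees appear in [4], [5], [12]. These sequential methods can implement either baseline in (1), but they apply the same baseline to all blocks.

Our local step is that of [8]. Our Lemma 1 is a two-level form of the conversion in [9]–[11]. Choosing between two update rules by comparing their accumulated errors follows FlipFlop [13]. Nested accelerated loops come from gradient sliding [14]. Separate complexities for two blocks, with known constants and exact gradients, are obtained in [15].

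**Federated optimization.** Tuned Local SGD [16], FedAc [17] and Local SGD with an accelerated outer optimizer [18] have guarantees in terms of global $L,\sigma,D$. Such guarantees cannot improve on (1) beyond logarithms. From [18] we borrow the view of a round's local steps as regret against its starting point. Online-to-batch averaging was used with local steps in [19]. Known improvements on (1) rely on quadratic structure or a Lipschitz Hessian [16], [17], or on additional structure in the stochastic oracle [20]. Recent work also treats interpolation [21] and second-order heterogeneity [22].

Among adaptive federated methods, FedAdam [23] and FedLALR [6] assume bounded gradients and need a base learning rate that depends on $L$. Cheng and Glasgow [24] prove a benefit of local steps for tuned Local Adam, at rates comparable to Local SGD. The closest tuning-free result is AdaFed [25]. It has error $\tilde O(1/T+\sigma/\sqrt{NKT})$ on smooth convex problems with sub-Gaussian noise, and its authors leave acceleration open. AdaFed allows non-IID data and needs no radius, whereas we assume IID data and known radii. In our setting we improve its $1/T$ term to $1/T^2$, and to $1/(KT)^2$ on low-noise blocks, assuming only bounded variance.

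## III. Methodology

### A. Preliminary

We minimize $f:\mathbb R^d\to\mathbb R$ using an oracle $g(x,\xi)$. Every query uses a fresh independent sample $\xi$, with the same distribution on all clients.

An *intermittent communication algorithm* runs for $T$ rounds, and in each round every client makes $K$ queries in sequence. A query may depend on a shared random seed, on all replies from earlier rounds, and on that client's earlier replies in the current round. The output may depend on the seed and on all replies.

**Notations.** We split $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_J}$ and write $x^{(j)}$ and $\nabla_jf$ for the $j$-th block of a point and of the gradient. Norms are Euclidean. The indices $t,k,i$ denote the round, the local step and the client. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and we set $\ell=1+\log N$.

### B. FedOLA Algorithm

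The method uses two probability vectors on $\{1,\dots,K\}$:

$$
p_k=\frac{6k(K+1-k)}{K(K+1)(K+2)},\qquad q_k=\frac{3k(k+1)}{K(K+1)(K+2)}.
$$

For a block of radius $D$, let $\mathcal X=\{w:\|w\|\le 2D\}$. For a scalar $v\ge0$, define

$$
P_v(z,g)=\arg\min_{w\in\mathcal X}\Big\{\langle g,w\rangle+\frac v{2D}\|w-z\|^2\Big\}.
$$

For $v>0$ this is a projected gradient step with learning rate $D/v$. For $v=0$ we take $-2Dg/\|g\|$, or $z$ if $g=0$.

In Algorithm 1 the oracle is called once per step, on the full vector. Every other operation is carried out separately in each block, with that block's own $D$, $v$ and $H$.

---

**Algorithm 1: FedOLA**

**Input:** for each block, a radius $D$ and a value $v_0\ge0$ (by default $v_0=0$).

Set $y_0=z_0=\bar g_0=\mu_0=0$ and $H_0=0$. For $t=1,\dots,T$:

1. **At server.** Call $t$ a *server round* for the block if $H_{t-1}<v_{t-1}$, and an *averaging round* otherwise. Set $s_t=P_{H_{t-1}}(z_{t-1},\mu_{t-1})$ in a server round and $s_t=z_{t-1}$ in an averaging round. Broadcast $s_t,y_{t-1},\bar g_{t-1},v_{t-1}$.

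2. **At each client $i$.** Set $u_{t,0,i}=s_t$, $x_{t,0,i}=y_{t-1}$, $g_{t,0,i}=\bar g_{t-1}$ and $v_{t,0,i}=v_{t-1}$. For $k=1,\dots,K$:

$$
\begin{aligned}
w_{t,k,i}&=P_{v_{t,k-1,i}}\big(u_{t,k-1,i},\ tp_k\,g_{t,k-1,i}\big),\\
x_{t,k,i}&=\frac{k-1}{k+1}\,x_{t,k-1,i}+\frac2{k+1}\cdot\frac{(t-1)y_{t-1}+2w_{t,k,i}}{t+1},\\
g_{t,k,i}&=g(x_{t,k,i},\xi_{t,k,i}),\\
u_{t,k,i}&=P_{v_{t,k-1,i}}\big(u_{t,k-1,i},\ tp_k\,g_{t,k,i}\big),\\
v_{t,k,i}^2&=v_{t,k-1,i}^2+t^2p_k^2\|g_{t,k,i}-g_{t,k-1,i}\|^2 .
\end{aligned}
$$

3. **At server.** Compute

$$
y_t=\frac1N\sum_{i,k}q_kx_{t,k,i},\qquad \bar g_t=\frac1N\sum_{i,k}p_kg_{t,k,i},\qquad \mu_t=t\bar g_t,
$$

$$
v_t^2=\frac1N\sum_iv_{t,K,i}^2,\qquad H_t^2=H_{t-1}^2+\|\mu_t-\mu_{t-1}\|^2 .
$$

Set $z_t=P_{H_{t-1}}(z_{t-1},\mu_t)$ in a server round and $z_t=\frac1N\sum_iu_{t,K,i}$ in an averaging round.

**Output:** $y_T$.

---

*1) Client-specific learning rates.* Each client starts a round from the shared accumulator $v_{t-1}$ and increases it according to its own gradients. The server averages the squares, as in FedLALR. Hence

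$$
v_{t,k,i}\ge v_{t-1},\qquad \frac1N\sum_i(v_{t,K,i}-v_{t-1})\le v_t-v_{t-1}.\tag{2}
$$

This is the inequality that charges the clients' departures from the shared rate to the growth of the average.

*2) Server learning rate.* The accumulator $H_t$ is built from averaged gradients, so it sees less noise than $v_t$. It also sees the change of the gradient over a whole round, so it is more sensitive to curvature. The server takes its own step in a block exactly when its rate $D/H_{t-1}$ is the larger of the two.

**Remark 1.** (i) Each client uploads three vectors and $J$ scalars per round. (ii) With $v_0=0$, the method does not use $T$, and its iterates are unchanged if the objective and the oracle are multiplied by a positive constant. (iii) The weights $p$ and $q$ overlap by a constant amount, which makes one round's average gradient a good prediction for the next.

## IV. Convergence Analysis

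### A. Assumptions

**Assumption 1 (Convexity and block smoothness).** The function $f$ is convex and differentiable, and there are $L_1,\dots,L_J>0$ such that for all $x,x'$,

$$
f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\frac12\sum_jL_j\|x'^{(j)}-x^{(j)}\|^2 .
$$

**Assumption 2 (Bounded block variances).** For all $x$ and $j$, we have $\mathbb E\,g(x,\xi)=\nabla f(x)$ and $\mathbb E\|g(x,\xi)^{(j)}-\nabla_jf(x)\|^2\le\sigma_j^2$.

**Assumption 3 (Block radii).** The function $f$ has a minimizer $x_*$ over $\mathbb R^d$ with $\|x_*^{(j)}\|\le D_j$ for all $j$, where $D_j>0$. We write $f_*=f(x_*)$.

**Remark 2.** For $J=1$ this is the class studied in [3]. For $J=d$ it is the coordinate-wise smoothness and noise model of [4]. The objective need not be separable, and the noise may be correlated across blocks. FedOLA never sees $(L_j)$, so its guarantee holds for the best admissible choice of these constants.

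### B. Upper bound

For $a,b>0$ define

$$
\Phi_j(a,b)=\min\Big\{L_jD_j^2,\ \ \frac{L_jD_j^2}{K^2T^2}+\frac{\sigma_jD_j}{\sqrt{KT}},\ \ a\,\frac{L_jD_j^2}{T^2}+b\,\frac{\sigma_jD_j}{\sqrt{NKT}}\Big\}.
$$

Thus $\Phi_j(1,1)$ is the rate (1) for block $j$ alone.

**Theorem 1 (Block-wise rate).** *Let Assumptions 1–3 hold, and let $N,K,T,J\ge1$ be arbitrary.*

*(i) With $v_0=0$ in every block, Algorithm 1 satisfies*

$$
\mathbb Ef(y_T)-f_*\lesssim\sum_{j=1}^J\Phi_j(\ell^3,\ell^{3/2}).
$$

*(ii) With $v_0=\sigma_jT^{3/2}/\sqrt K$ in block $j$, it satisfies*

$$
\mathbb Ef(y_T)-f_*\lesssim\sum_{j=1}^J\Phi_j(1,1).
$$

Choosing one entry of each minimum gives the following consequence.

**Corollary 1 (Local acceleration together with linear speedup).** *With $v_0=0$, for every set of blocks $I\subseteq\{1,\dots,J\}$,*

$$
\mathbb Ef(y_T)-f_*\lesssim\sum_{j\in I}\Big(\frac{L_jD_j^2}{K^2T^2}+\frac{\sigma_jD_j}{\sqrt{KT}}\Big)+\sum_{j\notin I}\Big(\frac{\ell^3L_jD_j^2}{T^2}+\frac{\ell^{3/2}\sigma_jD_j}{\sqrt{NKT}}\Big).
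$$

**Remark 3 (Communication complexity).** For any split $\varepsilon=\sum_j\varepsilon_j$ into positive parts, FedOLA reaches expected error $\varepsilon$ within

$$
\tilde O\Bigg(1+\max_j\min\Bigg\{\frac1K\sqrt{\frac{L_jD_j^2}{\varepsilon_j}}+\frac{\sigma_j^2D_j^2}{K\varepsilon_j^2},\ \ \sqrt{\frac{L_jD_j^2}{\varepsilon_j}}+\frac{\sigma_j^2D_j^2}{NK\varepsilon_j^2}\Bigg\}\Bigg)
$$

rounds, where $\tilde O$ hides only powers of $\ell$.

### C. Lower bound

**Theorem 2 (Minimax optimality).** *There is an absolute constant $C$ with the following property. Fix $N,K,T$ and $(L_j,\sigma_j,D_j)_{j\le J}$, and suppose every $d_j\ge C(KT)^4\log(2NKT)$. For every randomized intermittent communication algorithm, there is an instance satisfying Assumptions 1–3 on which its output $\hat x$ obeys*

$$
\mathbb Ef(\hat x)-f_*\gtrsim\sum_{j=1}^J\Phi_j(\ell^{-2},1).
$$

The algorithm in Theorem 2 may know all the parameters. For blocks of this dimension, the minimax error is therefore $\sum_j\Phi_j(1,1)$ up to a factor $O(\ell^2)$. FedOLA pays only a constant relative to this sum for not knowing $(L_j)$. It pays at most $O(\ell^3)$ for also not knowing $(\sigma_j)$ and $T$.

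## V. Comparison with the Baselines

We compare the methods analytically and report no numerical experiments. A *minibatch method* makes all $NK$ queries of a round at one point. A *single-machine method* uses only one client. Both may use any preconditioner and may know all the parameters.

**Corollary 2 (Polynomial separation).** *Let $n\ge2$, $K=T=n$ and $N=n^4$. Take two blocks of the dimension required in Theorem 2, with*

$$
(L_1,\sigma_1,D_1)=(1,0,1),\qquad (L_2,\sigma_2,D_2)=(n^{-2},n^{-1},1).
$$

*On this class, FedOLA with $v_0=0$ has error $O(n^{-4}\log^3n)$. Every minibatch method and every single-machine method has worst-case error $\Omega(n^{-2})$.*

*Proof.* The upper bound is Corollary 1 with $I=\{1\}$. On noiseless instances, a minibatch method is an algorithm with $N=K=1$, so Theorem 2 gives error $\Omega(n^{-2})$ from block 1. A single-machine method is an algorithm with $N=1$, so Theorem 2 gives error $\Omega(n^{-2})$ from block 2. ∎

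The global constants of this class are $L=1$, $\sigma=1/n$ and $D=\sqrt2$. By Theorem 2 with $J=1$, no dimension-free guarantee stated in terms of these alone can be better than $\Omega(n^{-2}/\log^2n)$. This applies to the general smooth convex guarantees of [16]–[18].

## VI. Conclusion

Under block-wise smoothness and noise, the choice between local computation and parallelism can be made separately in each block. Client-specific learning rates make it possible to do so automatically, at a cost polylogarithmic in the number of clients. Our results assume IID clients and known radii. The lower bound needs high-dimensional blocks, so for scalar blocks we claim only the upper bound. We do not know whether the logarithms in Theorem 1(i) are necessary.

---

Appendix 1 proves Theorem 1. Its Subsection A contains the main estimates, and its Subsection B contains the technical lemmas. Appendix 2 proves Theorem 2.

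## Appendix 1: Proof of Theorem 1 (Block-wise rate)

Let $A_t=t(t+1)/2$ and $\rho_k=\sum_{l\le k}(p_l-q_l)$, so that $\rho_0=\rho_K=0$. For quantities indexed by the local step and the client, define the average

$$
\mathsf M[a_{t,k,i}]=\frac1N\sum_{i=1}^N\sum_{k=1}^Kp_k\,a_{t,k,i}.
$$

When a block $j$ is fixed, we omit its index. Write $h_{t,k,i}=\nabla_jf(x_{t,k,i})$ and $\nu_{t,k,i}=g_{t,k,i}-h_{t,k,i}$. Write $h_t=\nabla_jf(y_t)$ for $t\ge1$, and set $h_0=0$ by convention. The *regret* of the block is

$$
R=\sum_{t=1}^TR_t(x_*),\qquad R_t(u)=t\,\mathsf M\langle g_{t,k,i},w_{t,k,i}-u\rangle .
$$

Its *gradient variation* is

$$
\begin{aligned}
V=\frac{A_T}2\|h_T\|^2+\frac1N\sum_{t,k,i}\Big(&A_t\rho_{k-1}\|h_{t,k,i}-h_{t,k-1,i}\|^2+A_{t-1}p_k\|h_{t,k,i}-h_{t-1}\|^2\\
&+A_tq_k\|h_{t,k,i}-h_t\|^2+tp_k\|h_{t,k,i}\|^2\Big).
\end{aligned}
$$

The terms containing $h_0$ or $h_{t,0,i}$ have weight zero. All iterates lie in a fixed compact set, so $V$ is bounded. Finally, put $S=\sigma T^{3/2}/\sqrt K$, so that $v_0\in\{0,S\}$.

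The first lemma decouples the blocks.

**Lemma 1.** *Let $R^{(j)}$ and $V^{(j)}$ be the regret and gradient variation of block $j$. Then*

$$
\frac{A_T}2\big(\mathbb Ef(y_T)-f_*\big)\le\sum_j\Big(\mathbb ER^{(j)}-\frac{\mathbb EV^{(j)}}{2L_j}\Big).
$$

*Proof.* In this proof all vectors are full vectors. Let $F=f-f_*$ and $\mathcal B(x',x)=f(x')-f(x)-\langle\nabla f(x),x'-x\rangle$. The function $\mathcal B(\cdot,x)$ is nonnegative and satisfies the upper bound of Assumption 1. Minimizing that upper bound around $x'$ gives

$$
\mathcal B(x',x)\ge\sum_j\frac{\|\nabla_jf(x')-\nabla_jf(x)\|^2}{2L_j}.\tag{3}
$$

Fix $t$ and $i$, and write $x_k=x_{t,k,i}$ and $w_k=w_{t,k,i}$. By Lemma 5, $\rho_{k-1}=(k-1)p_k/2$. The update of $x_k$ is therefore equivalent to

$$
tp_k(w_k-x_*)=A_t\rho_{k-1}(x_k-x_{k-1})+A_{t-1}p_k(x_k-y_{t-1})+tp_k(x_k-x_*).
$$

Take the inner product with $\nabla f(x_k)$. Use $\langle\nabla f(x_k),x_k-z\rangle=F(x_k)-F(z)+\mathcal B(z,x_k)$ and $\rho_{k-1}+p_k=\rho_k+q_k$. This gives

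$$
\begin{aligned}
tp_k\langle\nabla f(x_k),w_k-x_*\rangle={}&A_t\big(\rho_kF(x_k)-\rho_{k-1}F(x_{k-1})\big)+A_tq_kF(x_k)-A_{t-1}p_kF(y_{t-1})\\
&+A_t\rho_{k-1}\mathcal B(x_{k-1},x_k)+A_{t-1}p_k\mathcal B(y_{t-1},x_k)+tp_k\mathcal B(x_*,x_k).
\end{aligned}
$$

Sum over $k$, so that the first bracket telescopes to zero, and average over $i$. By the definition of $y_t$,

$$
\frac1N\sum_{i,k}q_kF(x_{t,k,i})=F(y_t)+\frac1N\sum_{i,k}q_k\mathcal B(x_{t,k,i},y_t).
$$

On summing over $t$, the function values telescope to $A_TF(y_T)$. Write half of this as $\frac{A_T}2\mathcal B(y_T,x_*)$ and apply (3) to every $\mathcal B$ term. We obtain

$$
\frac{A_T}2F(y_T)+\sum_j\frac{V^{(j)}}{2L_j}\le\sum_tt\,\mathsf M\langle\nabla f(x_{t,k,i}),w_{t,k,i}-x_*\rangle .
$$

The point $w_{t,k,i}$ is determined before $\xi_{t,k,i}$ is drawn, so the right side has expectation $\sum_j\mathbb ER^{(j)}$. ∎

From now on fix a block. Let $e_{t,k,i}=(w_{t,k,i}-s_t)/D$ be the normalized client drift, so that $\|e_{t,k,i}\|\le4$. Let $\theta_k=\sum_{l\ge k}p_l\in[0,1]$, and define

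$$
\gamma_t^2=\mathsf M\|t\,h_{t,k,i}-\mu_t\|^2,\qquad Y_t=t\,\mathsf M\langle\nu_{t,k,i},e_{t,k,i}\rangle,\qquad Y_t'=t\,\mathsf M\big[\theta_k\langle\nu_{t,k,i},e_{t,k,i}\rangle\big].
$$

Define $G\ge0$ by

$$
G^2=H_T^2+\|\mu_T\|^2+\frac{v_T^2}N+\sum_{t=1}^T\big(\gamma_t^2+Y_t'^2\big)+\max_{n\le T}\Big(\sum_{t\le n}Y_t\Big)^2+\max_{n\le T}\Big(\sum_{t\le n}Y'_t\Big)^2 .
$$

If $G>0$, let $\Lambda=1+\log_2\max\{1,\ v_T/\max(G,v_0)\}$. If $G=0$, let $\Lambda=1$.

The next three lemmas are proved in Subsection A. The first two hold on every sample path.

**Lemma 2.** *For $0\le n\le T$, we have $\sum_{t\le n}R_t(x_*)\le37Dv_n$.*

**Lemma 3.** *We have $R\lesssim DG\Lambda^{3/2}$.*

**Lemma 4.** *We have $\mathbb Ev_T^2\lesssim\mathbb EV/K^2+S^2$ and $\mathbb EG^2\lesssim\mathbb EV+S^2/N$.*

*Proof of Theorem 1.* Write $\bar V=\mathbb EV$. We bound $\mathbb ER$ in three ways.

First, $\mathbb ER=\mathbb E\sum_tt\,\mathsf M\langle h_{t,k,i},w_{t,k,i}-x_*\rangle$ and $\|w_{t,k,i}-x_*\|\le3D$. Cauchy–Schwarz and the last term of $V$ give

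$$
\mathbb ER\le3D\sqrt{A_T\bar V}.\tag{4}
$$

Second, Lemmas 2 and 4 give

$$
\mathbb ER\lesssim D\big(\sqrt{\bar V}/K+S\big).\tag{5}
$$

Third, $G\ge v_T/\sqrt N$ implies $\Lambda\lesssim\ell$. Lemmas 3 and 4 then give

$$
\mathbb ER\lesssim bD\big(\sqrt{\bar V}+S/\sqrt N\big)\tag{6}
$$

with $b=\ell^{3/2}$.

When $v_0=S$, inequality (6) also holds with $b=1$. If $\bar V\ge S^2$, this follows from (5). Otherwise $S>0$, and Lemma 4 gives $\mathbb Ev_T\lesssim S$. Since $\Lambda^3\lesssim1+v_T/S$, we then have $\mathbb E[G\Lambda^{3/2}]\le(\mathbb EG^2)^{1/2}(\mathbb E\Lambda^3)^{1/2}\lesssim(\mathbb EG^2)^{1/2}$, as required.

Now apply $c\sqrt{\bar V}-\bar V/(2L)\le Lc^2/2$ to each of (4)–(6):

$$
\mathbb ER-\frac{\bar V}{2L}\lesssim\min\Big\{T^2LD^2,\ \ \frac{LD^2}{K^2}+DS,\ \ b^2LD^2+\frac{bDS}{\sqrt N}\Big\}.
$$

Insert this in Lemma 1 and divide by $A_T/2\ge T^2/4$. Since $S/T^2=\sigma/\sqrt{KT}$, both parts of the theorem follow. ∎

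### A. Bounding $R$, $v_T$ and $G$

Write $\Delta_t=v_t-v_{t-1}\ge0$ and $r_t=\|z_t-x_*\|^2/(2D)\in[0,9D/2]$. Since $\mu_t=t\,\mathsf M[g_{t,k,i}]$, we have

$$
R_t(x_*)=\langle\mu_t,s_t-x_*\rangle+R_t(s_t).\tag{7}
$$

Take $\kappa=K$ in Lemma 7, average over the clients, and use (2) and Jensen's inequality. For every $u\in\mathcal X$ this gives

$$
R_t(u)\le\frac{v_{t-1}}{2D}\Big(\|s_t-u\|^2-\Big\|\frac1N\sum_iu_{t,K,i}-u\Big\|^2\Big)+14D\Delta_t.\tag{8}
$$

#### 1) Proof of Lemma 2

The sequences $b_t=\min(H_t,v_t)$ and $c_t=\min(H_t,2v_t)$ are nonnegative and nondecreasing. We claim that in every round

$$
R_t(x_*)\le b_{t-1}(r_{t-1}-r_t)+9D(c_t-c_{t-1})+14D\Delta_t.\tag{9}
$$

*Averaging round.* Here $b_{t-1}=v_{t-1}$, and (9) follows from (8) with $u=x_*$.

*Server round with $H_t\le2v_t$.* Here $b_{t-1}=c_{t-1}=H_{t-1}$ and $c_t=H_t$. Lemma 6(a) gives

$$
\langle\mu_t,s_t-x_*\rangle\le H_{t-1}(r_{t-1}-r_t)+6D(H_t-H_{t-1}).
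$$

Inequality (8) gives $R_t(s_t)\le14D\Delta_t$. Adding these as in (7) proves (9).

*Server round with $H_t>2v_t$.* Here $c_t-c_{t-1}=2v_t-H_{t-1}\ge v_{t-1}$. By (8), $R_t(x_*)\le\frac92Dv_{t-1}+14D\Delta_t$. Also $b_{t-1}(r_{t-1}-r_t)\ge-\frac92Dv_{t-1}$. Together these prove (9).

Summing (9) with the Abel inequality (18) gives the bound $(\frac92+18+14)Dv_n\le37Dv_n$. ∎

#### 2) Proof of Lemma 3

If $G=0$, then $v_T=0$ and Lemma 2 suffices. Assume $G>0$, and for $0\le t\le T$ let

$$
B_t=G+\max_{t\le n\le T}\|\mu_n\|.
$$

If $v_T<144B_T$, then $v_T<288G$ and Lemma 2 again suffices. Otherwise let $\tau\ge0$ be the least index with $v_\tau\ge144B_\tau$. The argument is pathwise, so $\tau$ need not be a stopping time. Put

$$
B=B_\tau,\qquad W=\sum_{t>\tau}\|\mu_t\|^2,\qquad \delta_t^2=\mathsf M\|e_{t,k,i}\|^2,\qquad\Gamma_t^2=\mathsf M\|t\,h_{t,k,i}\|^2 .
$$

Then $\delta_t\le4$ and $\Gamma_t\le\|\mu_t\|+\gamma_t$. By Cauchy–Schwarz,

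$$
R_t(s_t)\le D(\Gamma_t\delta_t+Y_t).\tag{10}
$$

Any sum of consecutive $Y_t$, or of consecutive $Y_t'$, has absolute value at most $2G$.

*Step 1: the rounds up to $\tau$.* Suppose $\tau\ge1$. Since $\|\mu_{\tau-1}\|\le\|\mu_\tau\|+H_T$, we have $B_{\tau-1}\le2B$. Minimality of $\tau$ gives $v_{\tau-1}<288B$, so by Lemma 2 the rounds before $\tau$ contribute $O(DB)$.

For round $\tau$ we have $\|\mu_\tau\|\le B$ and $\Gamma_\tau\le B$. Hence (7) and (10) give $R_\tau(x_*)\le3DB+4DB+2DG$. Therefore

$$
\sum_{t\le\tau}R_t(x_*)\lesssim DB.\tag{11}
$$

This is trivial when $\tau=0$.

*Step 2: the server steps after $\tau$.* For $t>\tau$ we have $v_{t-1}\ge144B>H_{t-1}$, so $t$ is a server round. Also $B\ge\max(H_{t-1},\|\mu_t\|)$. Lemma 6(b) and (18) give

$$
\sum_{t>\tau}\langle\mu_t,s_t-x_*\rangle\le\Big(\frac92+6\Big)DH_T-\frac{DW}{6B}.\tag{12}
$$

*Step 3: charging the drift to the growth of $v_t$.* Let $t>\tau$. Apply Lemma 7 with $u=s_t$, and use $\|a+a'\|^2\le3(\|a\|^2+\frac12\|a'\|^2)$. For every $\kappa$ and $i$,

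$$
\frac{v_{t-1}}6\|e_{t,\kappa,i}\|^2\le14(v_{t,K,i}-v_{t-1})-\sum_{k\le\kappa}tp_k\langle g_{t,k,i},e_{t,k,i}\rangle .
$$

Multiply by $p_\kappa$, sum over $\kappa$, and average over $i$. By (2),

$$
\frac{v_{t-1}}6\delta_t^2\le14\Delta_t-t\,\mathsf M\big[\theta_k\langle g_{t,k,i},e_{t,k,i}\rangle\big]\le14\Delta_t+\Gamma_t\delta_t-Y_t'.
$$

Use $\Gamma_t\delta_t\le v_{t-1}\delta_t^2/12+3\Gamma_t^2/v_{t-1}$ and $v_{t-1}\ge144B$. With $Z_t=-12Y_t'/v_{t-1}$, this yields

$$
\delta_t^2\le168\,\frac{\Delta_t}{v_{t-1}}+\frac{\Gamma_t^2}{576B^2}+Z_t.
$$

We deduce that

$$
\delta_t^2\le168\log_2\frac{v_t}{v_{t-1}}+\frac{\Gamma_t^2}{576B^2}+Z_t+Z_t^2.\tag{13}
$$

Indeed, if $\Delta_t\le v_{t-1}$, use $x\le\log_2(1+x)$ on $[0,1]$. If $\Delta_t>v_{t-1}$, the right side of (13) is at least $168-\frac14$, while $\delta_t^2\le16$.

The weights $1/v_{t-1}$ are nonincreasing, so summation by parts gives $\sum_{t>\tau}Z_t\le24G/v_\tau\le\frac16$. Also $\sum_{t>\tau}Z_t^2\le144G^2/v_\tau^2\le\frac1{144}$. The logarithms in (13) telescope to $\log_2(v_T/v_\tau)$. This is at most $\Lambda-1$, because $v_\tau\ge\max(G,v_0)$. Hence

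$$
\sum_{t>\tau}\delta_t^2\le168\Lambda+\frac1{576B^2}\sum_{t>\tau}\Gamma_t^2 .
$$

Now use $\Gamma_t\delta_t\le\Gamma_t^2/(48B)+12B\delta_t^2$ and $\sum_{t>\tau}\Gamma_t^2\le2W+2G^2$ in (10):

$$
\sum_{t>\tau}R_t(s_t)\le D\Big(\frac{W+G^2}{12B}+2016\Lambda B+2G\Big).\tag{14}
$$

Add (11), (12) and (14), and recall that $G\le B$ and $\Lambda\ge1$. For an absolute constant $C_1$,

$$
R\le D\Big(C_1\Lambda B-\frac W{12B}\Big).\tag{15}
$$

*Step 4: a large $B$ forces a large $W$.* For $\tau\le t\le T$,

$$
\|\mu_t\|^2\le\|\mu_T\|^2+\sum_{n=t+1}^T\Big(2\|\mu_n\|\,\|\mu_{n-1}-\mu_n\|+\|\mu_{n-1}-\mu_n\|^2\Big)\le G^2+2G\sqrt W .
$$

Taking the maximum over $t$ gives $(B-G)^2\le G^2+2G\sqrt W$.

If $B<4G$, then (15) gives $R\le4C_1DG\Lambda$. If $B\ge4G$, then $\sqrt W\ge B^2/(4G)$, and so

$$
R\le D\sup_{x\ge0}\Big(C_1\Lambda x-\frac{x^3}{192G^2}\Big)\lesssim DG\Lambda^{3/2}.\qquad∎
$$

#### 3) Proof of Lemma 4

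Let $U^2=\mathbb EV+S^2/N$.

*True gradients.* We have $t^2\le4A_{t-1}$ for $t\ge2$. For $t=1$ we use $h_0=0$ and the last term of $V$. Thus

$$
\sum_tt^2\,\mathsf M\|h_{t,k,i}-h_{t-1}\|^2\le4V.\tag{16}
$$

By Lemma 5, $\sum_k\min(p_k,q_k)\ge\frac12$. Hence

$$
\|h_t-h_{t-1}\|^2\le\frac4N\sum_{i,k}\Big(p_k\|h_{t,k,i}-h_{t-1}\|^2+q_k\|h_{t,k,i}-h_t\|^2\Big).
$$

Together with (16) and $t^2\le2A_t$, this gives $\sum_tt^2\|h_t-h_{t-1}\|^2\le24V$.

*Noise.* Order the queries lexicographically in $(t,k,i)$. The $\nu_{t,k,i}$ are martingale differences, and each $e_{t,k,i}$ is determined by earlier queries. By Lemma 5, $\sum_kp_k^2\le\max_kp_k\le3/(2K)$. Orthogonality of martingale differences then gives

$$
\mathbb E\sum_t\Big(t^2\|\mathsf M[\nu_{t,k,i}]\|^2+Y_t^2+Y_t'^2\Big)\lesssim\frac{T^3\sigma^2}{NK}=\frac{S^2}N.
$$

By Doob's $L^2$ inequality, the two maxima in $G^2$ also have expectation $O(S^2/N)$.

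*Averaged gradients.* We have $\bar g_t=\mathsf M[h_{t,k,i}]+\mathsf M[\nu_{t,k,i}]$. Jensen's inequality, the bounds above and the last term of $V$ give

$$
\mathbb E\sum_t\Big(t^2\|\bar g_t-h_{t-1}\|^2+t^2\|\bar g_t-h_t\|^2+\|\bar g_t\|^2\Big)\lesssim U^2.\tag{17}
$$

Moreover,

$$
\begin{aligned}
\mu_t-\mu_{t-1}&=\bar g_t+(t-1)(\bar g_t-h_{t-1})-(t-1)(\bar g_{t-1}-h_{t-1}),\\
\mu_T&=T(\bar g_T-h_T)+Th_T,\\
t\,h_{t,k,i}-\mu_t&=t(h_{t,k,i}-h_{t-1})-t(\bar g_t-h_{t-1}).
\end{aligned}
$$

By (16), (17) and $T^2\|h_T\|^2\le4V$, each of $H_T^2$, $\|\mu_T\|^2$ and $\sum_t\gamma_t^2$ has expectation $O(U^2)$.

*Client accumulators.* By construction,

$$
v_T^2=v_0^2+\frac1N\sum_{t,k,i}t^2p_k^2\|g_{t,k,i}-g_{t,k-1,i}\|^2 .
$$

For $k\ge2$, the difference inside the norm is $(h_{t,k,i}-h_{t,k-1,i})+\nu_{t,k,i}-\nu_{t,k-1,i}$. Lemma 5 gives $t^2p_k^2\le48A_t\rho_{k-1}/K^2$. These terms therefore contribute $O(\mathbb EV/K^2+S^2)$ in expectation.

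For $k=1$, the difference is $\nu_{t,1,i}+(h_{t,1,i}-h_{t-1})+(h_{t-1}-\bar g_{t-1})$. The last summand vanishes when $t=1$, and $t\le2(t-1)$ otherwise. Since $p_1^2\le6p_1/K^2\le6/K^2$, inequalities (16) and (17) bound the expected contribution by $O(S^2+U^2/K^2)$.

As $v_0\le S$, we conclude that $\mathbb Ev_T^2\lesssim\mathbb EV/K^2+S^2$. In particular $\mathbb Ev_T^2/N\lesssim U^2$, which bounds the remaining term of $\mathbb EG^2$. ∎

### B. Technical Lemmas

We use the following form of Abel summation. If $0\le\beta_0\le\beta_1\le\cdots$ and $a_t\in[0,\bar a]$, then for $n\ge1$,

$$
\sum_{t=1}^n\beta_{t-1}(a_{t-1}-a_t)\le\beta_0(a_0-a_n)+\bar a(\beta_{n-1}-\beta_0)\le\bar a\,\beta_{n-1}.\tag{18}
$$

**Lemma 5 (Weights).** *The vectors $p$ and $q$ each sum to one, and*

$$
\rho_{k-1}=\frac{k-1}2p_k,\qquad p_k\le\min\Big\{\frac3{2K},\frac{6k}{K^2}\Big\},\qquad\sum_k\min(p_k,q_k)\ge\frac12 .
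$$

*For $k\ge2$ we also have $p_k^2\le24\rho_{k-1}/K^2$.*

*Proof.* Let $C_K=K(K+1)(K+2)$. The identity $\sum_k3k(k+1)=C_K$ gives $\sum_kq_k=1$. We have $p_k-q_k=3k(2K+1-3k)/C_K$, and induction gives $\rho_k=3k(k+1)(K-k)/C_K$. This proves $\sum_kp_k=1$ and the formula for $\rho_{k-1}$.

The two bounds on $p_k$ follow from $k(K+1-k)\le(K+1)^2/4$ and $K+1-k\le K$. For $k\ge2$, the second bound gives $p_k^2\le12(k-1)p_k/K^2=24\rho_{k-1}/K^2$.

Finally, $p_k-q_k$ changes sign at most once, from positive to negative, so $\sum_k\min(p_k,q_k)=1-\max_k\rho_k$. Since

$$
k(k+1)(K-k)\le(k+\tfrac12)^2(K-k)\le\tfrac4{27}(K+\tfrac12)^3\le\tfrac4{27}C_K,
$$

we have $\max_k\rho_k\le\frac49$. ∎

**Lemma 6 (One optimistic step).** *Let $z,u\in\mathcal X$ and $v\ge0$. For vectors $m,g$, set $w=P_v(z,m)$, $z'=P_v(z,g)$ and $v'=\sqrt{v^2+\|g-m\|^2}$. Then*

$$
\langle g,w-u\rangle\le\frac v{2D}\big(\|z-u\|^2-\|z'-u\|^2\big)+6D(v'-v)-Q,
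$$

*where $Q$ satisfies the following.*

*(a) $Q\ge\frac v{4D}\|w-z'\|^2$.*

*(b) If $\|u\|\le D$, $B>0$ and $B\ge\max(v,\|g\|)$, then $Q\ge D\|g\|^2/(6B)$.*

*Proof.* Let $\eta=v/D$. Optimality of $w$ gives

$$
\langle m,w-z'\rangle\le\frac\eta2\big(\|z-z'\|^2-\|w-z\|^2-\|w-z'\|^2\big).
$$

Optimality of $z'$ gives $g+\eta(z'-z)+\mathbf n=0$. Here $\mathbf n$ is a nonnegative multiple of $z'$, and $\mathbf n=0$ unless $\|z'\|=2D$. Hence

$$
\langle g,z'-u\rangle=\frac\eta2\big(\|z-u\|^2-\|z'-u\|^2-\|z-z'\|^2\big)-\langle\mathbf n,z'-u\rangle .
$$

Add these two relations and $\langle g-m,w-z'\rangle$, and define

$$
Q=\frac\eta2\|w-z\|^2+\frac\eta4\|w-z'\|^2+\langle\mathbf n,z'-u\rangle .
$$

The main inequality follows once we show that $E:=\langle g-m,w-z'\rangle-\frac\eta4\|w-z'\|^2$ is at most $6D(v'-v)$.

Let $a=\|g-m\|$. The case $a=0$ is clear. For $a>0$ we have $v'-v\ge a^2/(2v+a)$. If $a\le4v$, then $E\le Da^2/v\le6Da^2/(2v+a)$. If $a>4v$, then $E\le4Da\le6Da^2/(2v+a)$.

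Part (a) holds because $\langle\mathbf n,z'-u\rangle\ge0$.

For (b), $\|u\|\le D$ gives $\langle\mathbf n,z'-u\rangle\ge D\|\mathbf n\|$. Let $\chi=\eta\|z-z'\|$. Since $v\le B$,

$$
Q\ge\frac\eta6\|z-z'\|^2+D\|\mathbf n\|\ge\frac{D\chi^2}{6B}+D\|\mathbf n\|.
$$

From $\|g\|\le\chi+\|\mathbf n\|$ and $\|g\|\le B$, we get $\|g\|^2\le\frac12\|g\|^2+\frac12\chi^2+B\|\mathbf n\|$. So $\|g\|^2\le\chi^2+2B\|\mathbf n\|$, and (b) follows. ∎

**Lemma 7 (One round of a client).** *For all $t,i$, all $1\le\kappa\le K$ and all $u\in\mathcal X$,*

$$
\begin{aligned}
\sum_{k\le\kappa}tp_k\langle g_{t,k,i},w_{t,k,i}-u\rangle\le{}&\frac{v_{t-1}}{2D}\Big(\|s_t-u\|^2-\|u_{t,\kappa,i}-u\|^2-\frac12\|w_{t,\kappa,i}-u_{t,\kappa,i}\|^2\Big)\\
&+14D(v_{t,K,i}-v_{t-1}).
\end{aligned}
$$

*Proof.* Apply Lemma 6(a) at the steps $k=1,\dots,\kappa$ and add. Keep the term $Q$ only at step $\kappa$, where $v_{t,\kappa-1,i}\ge v_{t-1}$. The terms $6D(v'-v)$ sum to at most $6D(v_{t,K,i}-v_{t-1})$. Bound the distance terms by the first inequality of (18), with $\beta_k=v_{t,k,i}$, $a_k=\|u_{t,k,i}-u\|^2/(2D)$ and $\bar a=8D$. ∎

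## Appendix 2: Proof of Theorem 2 (Minimax optimality)

For one block, the rate is the lower bound of [3]. To add the bounds of several blocks, we need a hard distribution that does not depend on the algorithm, so we give a direct proof. It combines a smoothed Nemirovski function [26] with the Bernoulli oracle of [3], [27]. Notation in this appendix is independent of Appendix 1.

### A. Reduction to one block

Suppose that for each block $j$ there is a distribution over instances $f^{(j)}$ on which every algorithm has average error $\gtrsim\Phi_j(\ell^{-2},1)$. Draw these instances independently, and let $f(x)=\sum_jf^{(j)}(x^{(j)})$ with independent oracles. Assumptions 1–3 then hold.

Fix $j$, and regard the other blocks' instances and oracle samples as part of the shared seed. The algorithm becomes an intermittent communication algorithm for block $j$. The errors of the blocks add, so the average error is $\gtrsim\sum_j\Phi_j(\ell^{-2},1)$. Some instance attains at least this average.

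It remains to treat one block. Rescaling the variable preserves $LD^2$ and $\sigma D$, so we may take $D=3/2$. Then

$$
\Phi(\ell^{-2},1)\lesssim\frac L{K^2T^2}+\min\Big\{\frac L{\ell^2T^2},\frac\sigma{\sqrt{KT}}\Big\}+\min\Big\{L,\frac\sigma{\sqrt{NKT}}\Big\}.\tag{19}
$$

We give a hard distribution for each of the three terms, and use the one for the largest term. The last two terms vanish if $\sigma=0$.

### B. The hard instance

Fix an integer $1\le n\le KT+1$ and a probability $\alpha\in(0,1]$. Put

$$
\beta=\frac1{4n^{3/2}},\qquad m=\big\lceil512\beta^{-2}\log\big(4n(NKT+1)\big)\big\rceil .
$$

Let $u_1,\dots,u_n$ be supported on disjoint sets of $m$ coordinates, with independent uniform entries $\pm1/\sqrt m$. These vectors are independent and orthonormal, and they fit in the assumed dimension. For $0\le r\le n$, define

$$
\phi_r(x)=\max\Big\{2\|x\|-3,\ \max_{1\le l\le r}\big(\langle u_l,x\rangle-l\beta\big)\Big\},\qquad f_r(x)=\min_y\Big\{\frac{L\beta}8\phi_r(y)+\frac L2\|y-x\|^2\Big\}.
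$$

The objective is $f=f_n$.

Each $\phi_r$ is convex and $2$-Lipschitz. So the Moreau envelope $f_r$ is convex and $L$-smooth, with $\|\nabla f_r\|\le L\beta/4$, and the minimizing $y$ lies within $\beta/4$ of $x$. In particular, if $\phi_r=\phi_{r'}$ on the closed ball of radius $\beta/4$ about $x$, then $\nabla f_r(x)=\nabla f_{r'}(x)$.

Evaluating at $-\sum_lu_l/\sqrt n$ shows that $\min\phi_n\le-1/\sqrt n$. Hence $\phi_n$ has a minimizer of norm at most $3/2$. This point also minimizes $f$, and $f_*\le-L\beta/(8\sqrt n)$.

Define $\pi(x)=0$ if $\|x\|\ge4$. Otherwise let $\pi(x)$ be the largest $l$ with $|\langle u_l,x\rangle|>\beta/4$, or $0$ if there is none.

**Lemma 8.** *If $\pi(x)<n$, then $\nabla f(x)=\nabla f_{\pi(x)+1}(x)$ and $f(x)-f_*\ge L/(64n^2)$.*

*Proof.* Let $\|y-x\|\le\beta/4$. If $\|x\|\ge4$, then $2\|y\|-3\ge\|y\|$, so all the $\phi_r$ agree at $y$. If $\|x\|<4$, then $|\langle u_l,y\rangle|\le\beta/2$ for $l>\pi(x)$, so the linear piece with index $\pi(x)+1$ dominates all later ones at $y$. This proves the first claim.

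In both cases $\phi_n(x)\ge-n\beta-\beta/4$. Since $f(x)\ge\frac{L\beta}8(\phi_n(x)-\beta/2)$,

$$
f(x)-f_*\ge\frac{L\beta}8\Big(\frac1{\sqrt n}-\frac74n\beta\Big)\ge\frac L{64n^2}.\qquad∎
$$

The oracle draws $\zeta\sim\mathrm{Bernoulli}(\alpha)$ and returns

$$
g(x,\zeta)=\nabla f_{\pi(x)}(x)+\frac\zeta\alpha\big(\nabla f(x)-\nabla f_{\pi(x)}(x)\big).\tag{20}
$$

It is unbiased, and its variance is at most $(1-\alpha)L^2/(64n^3\alpha)$.

Call a query with $\zeta=1$ a success. Let $X_t$ be the largest number of successes of any client in round $t$, and let $X=\sum_tX_t$. Jensen's inequality gives

$$
\mathbb EX_t\le\log\big(N(1+(e-1)\alpha)^K\big)\le\log N+2K\alpha.\tag{21}
$$

**Lemma 9.** *Every algorithm has average error at least $\mathbb P(X<n)\,L/(128n^2)$.*

*Proof.* Condition on the seed and on all the coins $\zeta$, and suppose $X<n$. The vectors $u_l$ keep their distribution.

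Define the *level* of a query in round $t$ as $X_1+\dots+X_{t-1}$ plus the number of earlier successes of the same client in that round. The output has level $X$. If a point of level $c$ may depend on the reply to a query with level $c'$ and coin $\zeta'$, then $c'+\zeta'\le c$.

Define $\pi_c$ in the same way as $\pi$, but using only the indices $l\le c$. Consider a surrogate run in which a query $x$ of level $c$ is answered by (20), with $\pi(x)$ replaced by $\pi_c(x)$ and $\nabla f(x)$ replaced by $\nabla f_{\pi_c(x)+1}(x)$. This reply depends only on $x$ and $u_1,\dots,u_{c+\zeta}$. By induction, every surrogate point of level $c$ is a function of $u_1,\dots,u_c$.

For such a point $x$ and any $l>c$, Hoeffding's inequality gives

$$
\mathbb P\big(\|x\|<4,\ |\langle u_l,x\rangle|>\beta/4\big)\le2\exp(-m\beta^2/512).
$$

Take a union bound over the $NKT+1$ points and the $n$ directions. With probability at least $\frac12$, every surrogate point $x$ satisfies $\pi(x)=\pi_c(x)$, where $c$ is its level.

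On this event, Lemma 8 shows that each surrogate reply equals the true reply, so the two runs coincide. The output then has $\pi(\hat x)\le X<n$, and Lemma 8 bounds its error from below. ∎

### C. The three terms of (19)

*First term.* Take $\alpha=1$ and $n=KT+1$. The variance is zero and $X=KT<n$. Lemma 9 gives error $\gtrsim L/(KT)^2$.

*Second term.* Let $\sigma>0$ and

$$
n=\Big\lceil\max\big\{4T\ell,\ (L^2KT/\sigma^2)^{1/4}\big\}\Big\rceil .
$$

Then $L/n^2\gtrsim\min\{L/(\ell T)^2,\ \sigma/\sqrt{KT}\}$, so it suffices to obtain error $\gtrsim L/n^2$.

If $n>KT$, the distribution for the first term already does so. Otherwise take $\alpha=n/(8KT)$. The variance is at most $L^2KT/(8n^4)\le\sigma^2$. By (21), $\mathbb EX\le n/2$, so Markov's inequality gives $\mathbb P(X<n)\ge\frac12$. Lemma 9 gives error at least $L/(256n^2)$.

*Third term.* Let $\sigma>0$ and $a=\min\{L,\ \sigma/(2\sqrt{NKT})\}$. Choose $f(x)=\frac a2(x_1-s)^2$ with a uniform sign $s\in\{-1,1\}$. The oracle adds $\mathcal N(0,\sigma^2)$ noise to the first coordinate of the gradient.

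The two possible gradients differ by $2a$ at every point. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $2a^2NKT/\sigma^2\le\frac12$. Pinsker's inequality bounds their total variation distance by $\frac12$. Hence $s\hat x_1\le0$ with probability at least $\frac14$, and the average error is at least $a/8$.

This covers all three terms of (19) and proves Theorem 2. ∎
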